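\documentclass[reprint,amsmath,amssymb,pra,nofootinbib]{revtex4-1}
\usepackage{amsthm,physics,dsfont}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{crllr}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\id}{\mathds{1}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcv}{\mathcal{V}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\mbe}{\mathbb{E}}
\newcommand{\mbr}{\mathbb{R}}

\begin{document}
\title{Real classical shadows beyond the visible space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local real classical shadows measure each of $n$ qubits in a random $X$ or $Z$ basis. Their linear estimators see only a fraction $(3/4)^n$ of operator space. In this work we show that, for pure states with real amplitudes, this restriction costs almost nothing. From ${\rm poly}(n)\,2^n\varepsilon^{-1}\log(1/\varepsilon)$ snapshots one can learn every such state to infidelity $\varepsilon$, whereas arbitrary collective measurements require $\Omega(2^n/\varepsilon)$ copies. All observables, including the invisible ones, can therefore be predicted for nearly the price that the protocol charges for the single Pauli string $X^{\otimes n}$. The estimate can also be certified by the same measurements, with no assumption on the true state. Along the way we reduce the variance bound for visible $k$-local observables from $3^k$ to the optimal $2^k$. Finally, we show that reality is essential: complex pure states are determined up to conjugation of their tensor factors, but cannot be learned up to this ambiguity at any fixed exponential rate.
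\end{abstract}

\maketitle

\section{Introduction}

Classical shadows allow one to measure a quantum state first and choose the properties of interest afterwards~\cite{hkp}. The measurement ensemble fixes both the variance of the estimators and the \textit{visible space} of observables for which they are unbiased~\cite{vankirk}. West, Mele, Larocca and Cerezo~\cite{west} found a clean trade-off between the two. Restricting local Clifford gates to real ones, which amounts to measuring each qubit in $X$ or $Z$, lowers the variance bound for $k$-local observables from $4^k$ to $3^k$. In exchange, every Pauli string containing a $Y$ becomes invisible. Their analysis has since been extended to noisy circuits~\cite{hingane}.

The loss includes real observables, such as the $Y\otimes Y$ terms of a Heisenberg Hamiltonian. For mixed states no post-processing can repair it, since the real states $(\id\pm Y\otimes Y)/4$ produce identical data. This is the familiar failure of local tomography in real quantum theory~\cite{hardy}. Many states of interest, however, are both real and pure. Examples are nondegenerate ground states of real Hamiltonians and outputs of real circuits. Teng \textit{et al.}~\cite{teng} proved that such states are determined by their exact $X/Z$ outcome probabilities. This leaves the question of cost: how many snapshots does it take to recover the invisible part of an arbitrary real pure state?

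When all three Pauli bases are available, pure-state tomography is well understood. Projected least squares reaches infidelity $\varepsilon$ with $\widetilde\mco(3^n/\varepsilon)$ copies~\cite{guta}, where $\widetilde\mco$ hides factors polynomial in $n$ and $\log(1/\varepsilon)$. Grewal \textit{et al.}~\cite{grewal} reduced this to $\widetilde\mco(2^n/\varepsilon)$ with a tailored distribution of bases, nearly matching unrestricted measurements~\cite{hayashi}. Both methods rely on informational completeness, the first to invert the measurement channel and the second to estimate Frobenius distances. Neither step is available without $Y$. There is also no exponential slack to spend, because telling apart just the two states $(\ket{0^n}\pm\ket{1^n})/\sqrt2$ takes $\Omega(2^n)$ random $X/Z$ snapshots.

In this work we show that $\widetilde\mco(2^n/\varepsilon)$ snapshots of the unmodified local real protocol nevertheless suffice for every real pure state. On these states, a measurement that is blind to all but an exponentially small fraction of the operators is thus nearly as good as any measurement allowed by quantum mechanics. The proof has two main ingredients. One is a sharp variance bound for real shadows. The other is a dimension reduction step, in which an entropic uncertainty relation confines all states compatible with partial information to a small subspace. We also show how to certify the output, and why the result does not extend to complex states.

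\section{Background}

Let $\rho$ be an $n$-qubit state and $d=2^n$. A vector is \textit{real} if its amplitudes in the computational basis are real. A \textit{snapshot} of $\rho$ is a pair $(b,x)$, where $b\in\{X,Z\}^n$ is uniformly random and $x\in\{\pm1\}^n$ is the result of measuring each qubit $j$ in the basis $b_j$. This is the local real Clifford protocol of Ref.~\cite{west}. We write $\Pi_{b,x}=\bigotimes_j(\id+x_jb_j)/2$ for the corresponding projector.

On $k$ qubits the measurement channel is $\mcm=\mcm_1^{\otimes k}$, where $\mcm_1$ fixes $\id$, halves $X$ and $Z$, and annihilates $Y$. The visible observables form the space
\begin{equation}
\mcv_k={\rm span}_{\mbr}\{\id,X,Z\}^{\otimes k}.
\end{equation}
For $A\in\mcv_k$, the estimator
\begin{equation}\label{eq:est}
\hat a(b,x)=\Tr\Big[A\bigotimes_{j=1}^k\Big(\frac{\id}{2}+x_jb_j\Big)\Big]
\end{equation}
has mean $\Tr[\rho A]$ for every $\rho$. Ref.~\cite{west} bounds its variance by $2^k$ for Pauli strings and by $3^k\|A\|_\infty^2$ in general.

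The distribution of a snapshot depends only on the expectation values of elements of $\mcv_n$. Anything else must be inferred nonlinearly. We measure the error of a pure estimate $\ket\varphi$ by its infidelity $1-\expval{\rho}{\varphi}$.

\section{Results}

We begin inside the visible space, where general observables turn out to cost no more than Pauli strings. All proofs are given in the appendices.

\begin{prop}\label{prop:var}
For every $A\in\mcv_k$ and every state $\rho$,
\begin{equation}
\mbe[\hat a^2]\le 2^k\Tr[\rho\,\mcm(A^2)]\le 2^k\|A\|_\infty^2.
\end{equation}
\end{prop}

Equality holds for $A=X^{\otimes k}$. An analogous improvement for matchgate shadows was recently obtained in Ref.~\cite{fermion}. For our purposes it is essential that the base of the exponential is exactly the dimension of a qubit. This is what permits the following theorem, which is our main result.

\begin{thm}\label{thm:main}
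There are absolute constants $a,c,C>0$ with the following property. For all $n\ge1$ and $\varepsilon,\delta\in(0,1/2)$, there is an estimator that takes
\begin{equation}
N\le C\,n^a\,\frac{2^n}{\varepsilon}\log\frac{1}{\varepsilon\delta}
\end{equation}
snapshots of $\rho$ and returns a real unit vector $\ket\varphi$. If $\rho$ is a real pure state, then $\expval{\rho}{\varphi}\ge1-\varepsilon$ with probability at least $1-\delta$. The same holds for any $\rho$, possibly mixed and complex, whose fidelity with some real pure state is at least $1-c\varepsilon/n^a$.
\end{thm}

Up to the polynomial and logarithmic factors, no protocol does better.

\begin{prop}\label{prop:lower}
Let $n$ be sufficiently large and $\varepsilon\le1/200$. Any procedure that learns every real pure state to infidelity $\varepsilon$ with probability $2/3$ uses $\Omega(2^n/\varepsilon)$ copies, even if it measures them collectively.
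\end{prop}

In the language of classical shadows, Theorem~\ref{thm:main} says that all invisible observables together are barely more expensive than one visible observable.

\begin{crllr}\label{cor:all}
For a real pure state and $\varepsilon\le1/4$, $\widetilde\mco(2^n/\varepsilon^2)$ snapshots suffice to predict all observables with $\|O\|_\infty\le1$ simultaneously to additive error $\varepsilon$, with probability $2/3$. Predicting $X^{\otimes n}$ alone requires $\Omega(2^n/\varepsilon^2)$ snapshots in the worst case over real pure states.
\end{crllr}

Let us describe the estimator. Two orthogonal pure states can be distinguished by adaptive local measurements~\cite{walgate}, and for real states these measurements can be taken real~\cite{wu}. Every such measurement defines a bounded \textit{visible} observable. Proposition~\ref{prop:var} therefore gives a test between any two real candidates at cost about $2^n$. Running these tests over a net of all real states multiplies the cost by the dimension, which gives only $4^n$.

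To avoid paying both factors at once, we set aside a random subset of $m$ qubits in post-processing and condition on the outcomes of the others. The conditional states are again real and pure, and comparing them costs only $2^m$. We can afford this if the unknown state is already confined near a subspace of dimension about $2^{n-m}$. The key step (Lemma~\ref{lem:compress}) shows that knowing the conditional states confines the state near a still \textit{smaller} subspace. The reason is that $X$ and $Z$ are complementary, so a random choice between them cannot purify a highly mixed state as quickly as a well-chosen basis could. With the smaller subspace we can afford a larger $m$. The process reaches $m=n$ in $\mco(\log n)$ rounds, and each round loses a constant factor in accuracy. Working from small conditional states to large ones is also the strategy of Ref.~\cite{grewal}, which adds one qubit at a time. With a constant-factor loss per round, $n$ rounds would be exponentially too costly here.

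The assumption on $\rho$ in Theorem~\ref{thm:main} need not be taken on trust, because every real pure state has a visible witness.

\begin{prop}\label{prop:cert}
For every real $n$-qubit unit vector $\ket\varphi$ there is $H_\varphi\in\mcv_n$ such that
\begin{equation}\label{eq:cert}
\id-\ketbra{\varphi}\le H_\varphi\le n\big(\id-\ketbra{\varphi}\big).
\end{equation}
Hence, for arbitrary $\rho$, $\mco(n^22^n\varepsilon^{-2}\log(1/\delta))$ snapshots distinguish infidelity at most $\varepsilon/(2n)$ from infidelity greater than $\varepsilon$, with error probability at most $\delta$.
\end{prop}

One may thus run Theorem~\ref{thm:main} with accuracy $\varepsilon/(2n)$ and check its output on fresh snapshots. Whatever the true state, an output with infidelity above $\varepsilon$ is accepted with probability at most $\delta$. Equation~\eqref{eq:cert} also shows that no other state, mixed or complex, has the same $X/Z$ statistics as a real pure state. A qualitative two-party statement of this kind appears in Ref.~\cite{cdp}. Our witness adapts the certification test of Gupta, He and O'Donnell~\cite{gho}, which uses complex bases even for real targets.

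Finally, we consider complex pure states. Real measurements cannot detect complex conjugation, but one might hope for an analogue of Theorem~\ref{thm:main} up to this ambiguity. Uniqueness does extend, while the sample complexity does not.

\begin{prop}\label{prop:complex}
(i) Two pure states have the same snapshot distribution if and only if, up to a global phase, one is obtained from the other by conjugating some of its tensor factors.

(ii) For all $n\ge2$ and $\tau\in(0,1)$ there are pure states with $\braket{\varphi}{\psi}=\braket{\varphi^*}{\psi}=0$ whose snapshot distributions have total variation distance $2^{-n}\tau^{n-1}$. Both satisfy $\expval{Z_j}=0$ and $\expval{Z_jZ_{j+1}}=\tau$ for all $j$.
\end{prop}

The states in (ii) have a correlation of size $\tau$ across every cut, so neither is close to having a tensor factor. Yet distinguishing them takes $\Omega(2^n\tau^{1-n})$ snapshots, and $\tau$ can be any small constant.

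\section{Discussion}

We have determined, up to polynomial and logarithmic factors, the cost of learning a real pure state from local real shadows. It agrees with the cost under unrestricted measurements. The visible space describes exactly what linear estimators can do, but it can greatly understate the information contained in the data. Proposition~\ref{prop:complex} supplies the opposite caution, since a uniqueness theorem by itself says little about sample complexity.

Our result concerns samples only. The estimator searches over nets of doubly exponential size, and we do not know a near-optimal estimator running in time ${\rm poly}(2^n)$. The polynomial overhead is also large: our unoptimized argument gives $a=89$. It arises from the constant lost in each of the $\mco(\log n)$ rounds. Whether $\mco(2^n/\varepsilon)$ snapshots suffice remains open.

The proof uses two properties of the ensemble. Pairs of conditional states can be tested at a cost equal to their dimension, and the bases obey an uncertainty relation. It would be interesting to identify other symmetry-restricted shadow protocols with these properties.

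\begin{thebibliography}{99}
\bibitem{hkp} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{vankirk} K. Van Kirk, J. Cotler, H.-Y. Huang, and M. D. Lukin, Hardware-efficient learning of quantum many-body states, arXiv:2212.06084.
\bibitem{west} M. West, A. A. Mele, M. Larocca, and M. Cerezo, Real classical shadows, arXiv:2410.23481.
\bibitem{hingane} A. Hingane and D. E. Koh, Real classical shadows with noise, arXiv:2608.18935.
\bibitem{hardy} L. Hardy and W. K. Wootters, Limited holism and real-vector-space quantum theory, arXiv:1005.4870.
\bibitem{teng} Y. Teng, R. Samajdar, K. Van Kirk, F. Wilde, S. Sachdev, J. Eisert, R. Sweke, and K. Najafi, Learning topological states from randomized measurements using variational tensor network tomography, arXiv:2406.00193.
\bibitem{guta} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp, Fast state tomography with optimal error bounds, J. Phys. A \textbf{53}, 204001 (2020).
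\bibitem{grewal} S. Grewal, M. Gupta, W. He, A. Sen, and M. Singhal, Nearly time-optimal pure state tomography with Pauli measurements, arXiv:2601.04444.
\bibitem{hayashi} M. Hayashi, Asymptotic estimation theory for a finite-dimensional pure state model, J. Phys. A \textbf{31}, 4633 (1998).
\bibitem{fermion} M. West, S. Y. Chang, L. Coffman, M. Larocca, and M. Cerezo, Practical fermionic shadows enabled by improved sample-complexity bounds, arXiv:2609.40173.
\bibitem{walgate} J. Walgate, A. J. Short, L. Hardy, and V. Vedral, Local distinguishability of multipartite orthogonal quantum states, Phys. Rev. Lett. \textbf{85}, 4972 (2000).
\bibitem{wu} K.-D. Wu \textit{et al.}, Resource theory of imaginarity: Quantification and state conversion, arXiv:2103.01805.
\bibitem{cdp} G. Chiribella, G. M. D'Ariano, and P. Perinotti, Probabilistic theories with purification, Phys. Rev. A \textbf{81}, 062348 (2010).
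\bibitem{gho} M. Gupta, W. He, and R. O'Donnell, Few single-qubit measurements suffice to certify any quantum state, arXiv:2506.11355.
\bibitem{berta} M. Berta, M. Christandl, R. Colbeck, J. M. Renes, and R. Renner, The uncertainty principle in the presence of quantum memory, Nat. Phys. \textbf{6}, 659 (2010).
\bibitem{lieb} E. H. Lieb and M. B. Ruskai, Proof of the strong subadditivity of quantum-mechanical entropy, J. Math. Phys. \textbf{14}, 1938 (1973).
\bibitem{lecam} L. Le Cam, Convergence of estimates under dimensionality restrictions, Ann. Statist. \textbf{1}, 38 (1973).
\bibitem{birge} L. Birg\'e, Model selection via testing: an alternative to (penalized) maximum likelihood estimators, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{42}, 273 (2006).
\end{thebibliography}

\onecolumngrid
\appendix

\section{Preliminaries}

We often write $\varphi$ for $\ket\varphi$. Fix a purification $\Psi$ of $\rho$. The Bures distance from $\rho$ to a unit vector $\varphi$ is
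\begin{equation*}
\beta(\rho,\varphi)=\min_{\|r\|=1}\|\Psi-\varphi\otimes r\|=\Big(2-2\sqrt{\expval{\rho}{\varphi}}\Big)^{1/2}.
\end{equation*}
These two expressions give
\begin{equation}\label{eq:bures}
1-\expval{\rho}{\varphi}\le\beta(\rho,\varphi)^2\le2\big(1-\expval{\rho}{\varphi}\big),\qquad
\beta(\rho,\chi)\le\beta(\rho,\varphi)+\min_\pm\|\varphi\pm\chi\|.
\end{equation}

Let $S$ denote von Neumann entropy in bits, and let $h_2$ be the binary entropy. We use two standard inequalities. First, suppose that a system $T$ of $t$ qubits is measured in one of two mutually unbiased bases, with outcome $O$ or $O'$. For any state on $TQ$, the uncertainty relation with quantum memory~\cite{berta} states that $S(O|Q)+S(O'|Q)\ge t+S(T|Q)$. Equivalently,
\begin{equation}\label{eq:eur}
S(OQ)+S(O'Q)\ge t+S(TQ)+S(Q).
\end{equation}
Second, let $e_j$ be the average entropy of the $j$-qubit marginals of an $n$-qubit state $\sigma$. Strong subadditivity~\cite{lieb} gives $2e_{j+1}\ge e_j+e_{j+2}$. Since $e_0=0$, it follows that
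\begin{equation}\label{eq:han}
e_m\ge\frac mn\,S(\sigma).
\end{equation}

We next set up the conditional states. Fix $1\le m\le n$. A \textit{label} $y=(Q,b,x)$ consists of a set $Q$ of $m$ qubits, together with bases $b$ and outcomes $x$ for the remaining set $T$ of $n-m$ qubits. With $\ket{b,x}$ the corresponding real product vector, define
\begin{equation*}
L_y=\left[\binom nm2^{n-m}\right]^{-1/2}\bra{b,x}_T\otimes\id_Q,\qquad\text{so that}\qquad\sum_yL_y^\dagger L_y=\id.
\end{equation*}
Given a snapshot of $\rho$, draw $Q$ uniformly at random. The part of the snapshot on $T$ then gives the label $y$ with probability $\Tr[L_y\rho L_y^\dagger]$. Given $y$, the part on $Q$ is a snapshot of the normalized state proportional to $L_y\rho L_y^\dagger$. No change to the experiment is involved.

For real unit vectors we write $\varphi_y=L_y\varphi$, which is again real, and set
\begin{equation*}
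D_m(\varphi,\chi)=\Big(\sum_y\min_\pm\|\varphi_y\pm\chi_y\|^2\Big)^{1/2},
\end{equation*}
where the sign is chosen separately for each $y$. As an $\ell^2$-sum of pseudometrics, $D_m$ obeys the triangle inequality. Moreover, $D_m(\varphi,\chi)\le D_n(\varphi,\chi)=\min_\pm\|\varphi\pm\chi\|\le\sqrt2$.

\section{Proof of main results}

We first prove the variance bound, and then the three lemmas behind Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Consider one qubit. For $P,P'\in\{\id,X,Z\}$, with estimators $\hat p,\hat p'$ given by Eq.~\eqref{eq:est}, define the operators
\begin{equation*}
F_{PP'}=\frac12\sum_{b,x}\hat p(b,x)\,\hat p'(b,x)\,\Pi_{b,x},\qquad G_{PP'}=2\mcm_1(PP').
\end{equation*}
The estimator of $\id$ equals $1$. The estimator of $P\ne\id$ equals $2x$ if $b=P$, and vanishes otherwise. Since $XZ$ is proportional to $Y$, we obtain the block matrices
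\begin{equation*}
F=\begin{pmatrix}\id&X&Z\\X&2\id&0\\Z&0&2\id\end{pmatrix},\qquad
G=\begin{pmatrix}2\id&X&Z\\X&2\id&0\\Z&0&2\id\end{pmatrix}.
\end{equation*}
By its definition, $F$ is a sum of tensor products of positive semidefinite matrices. Thus $0\le F\le G$, and hence $F^{\otimes k}\le G^{\otimes k}$. Write $A=\sum_Pa_PP$ and contract the block indices on both sides with the real vector $(a_P)$. This gives
\begin{equation*}
2^{-k}\sum_{b,x}\hat a(b,x)^2\,\Pi_{b,x}\le2^k\mcm(A^2).
\end{equation*}
Taking the expectation in $\rho$ proves the first inequality. The second holds because $\mcm$ is positive and unital.
\end{proof}

The next lemma is a form of the real local discrimination argument of Refs.~\cite{walgate,wu}.

\begin{lemma}\label{lem:refl}
For real unit vectors $u,v$ on $m$ qubits there is $R\in\mcv_m$ with $R^2=\id$ and $Ru=v$.
\end{lemma}

\begin{proof}
We claim that every real symmetric traceless operator $B$ has zero diagonal in some orthonormal basis of real product vectors. This is trivial for $m=0$. For $m\ge1$, tracing out all but the first qubit leaves a real combination of $X$ and $Z$. This combination has zero diagonal in some real orthonormal basis $w_0,w_1$. The two operators $\bra{w_i}B\ket{w_i}$ on the remaining qubits are then real, symmetric and traceless, and the claim follows by induction.

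Apply the claim to $B=\ketbra u-\ketbra v$. Each vector $w$ of the resulting basis satisfies $\braket{w}{v}=s_w\braket{w}{u}$ for a sign $s_w$. Take $R=\sum_ws_w\ketbra w$. It lies in $\mcv_m$ because projectors onto real product vectors do.
\end{proof}

We use these reflections to build tests that tolerate an error in the candidates.

\begin{lemma}\label{lem:test}
Let $\varphi,\chi$ be real unit vectors with $D=D_m(\varphi,\chi)>0$. There is a test on $N$ snapshots that selects one of them and has the following property. If either candidate is within Bures distance $D/8$ of $\rho$, then that candidate is selected except with probability at most
\begin{equation*}
2\exp\Big(-\frac{ND^2}{1604\cdot2^m}\Big).
\end{equation*}
\end{lemma}

\begin{proof}
Choose signs $s_y$ with $s_y\braket{\varphi_y}{\chi_y}\ge0$, and write
\begin{equation*}
\varphi_y=u_y+v_y,\qquad s_y\chi_y=u_y-v_y.
\end{equation*}
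Then $\|v_y\|\le\|u_y\|$ and $D^2=4\sum_y\|v_y\|^2$. If $v_y=0$, set $\lambda_y=0$ and $A_y=0$. Otherwise let $\lambda_y=\|v_y\|/\|u_y\|\le1$ and $A_y=\lambda_yR_y$, where $R_y$ is the reflection of Lemma~\ref{lem:refl} taking $u_y/\|u_y\|$ to $v_y/\|v_y\|$. In both cases $A_y\in\mcv_m$, $A_yu_y=v_y$ and $A_y^2=\lambda_y^2\id$. Define
\begin{equation*}
A=\sum_yL_y^\dagger A_yL_y,\qquad B=\sum_y\lambda_y^2L_y^\dagger L_y.
\end{equation*}
Since $A$ is the compression of $\bigoplus_yA_y$ by an isometry, we have $A^2\le B\le\id$. Moreover,
\begin{equation}\label{eq:gap}
\expval{A}{\varphi}-\expval{A}{\chi}=4\sum_y\bra{v_y}A_y\ket{u_y}=D^2,\qquad
\expval{B}{\varphi},\ \expval{B}{\chi}\le\sum_y\lambda_y^2\,(2\|u_y\|)^2=D^2.
\end{equation}

Suppose that $\beta(\rho,\varphi)\le D/8$; the other case is symmetric. Then $\Psi=\varphi\otimes r+e$ with $\|r\|=1$ and $\|e\|\le D/8$. Since $\|A\varphi\|\le\|B^{1/2}\varphi\|\le D$, we find
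\begin{equation}\label{eq:robust}
\big|\Tr[\rho A]-\expval{A}{\varphi}\big|\le2D\|e\|+\|e\|^2\le\frac{17}{64}D^2,\qquad
\Tr[\rho B]\le(D+\|e\|)^2\le2D^2.
\end{equation}
From each snapshot, draw a label $y$ and let $\xi$ be the estimator~\eqref{eq:est} of $A_y$ on the qubits $Q$. Then $\mbe[\xi]=\Tr[\rho A]$. Applying Proposition~\ref{prop:var} to each conditional state gives
\begin{equation*}
\mbe[\xi^2]\le2^m\sum_y\lambda_y^2\Tr[L_y\rho L_y^\dagger]=2^m\Tr[\rho B]\le2^{m+1}D^2.
\end{equation*}

Divide the snapshots into $\lfloor N/\ell\rfloor$ batches of size $\ell=\lceil400\cdot2^m/D^2\rceil\le401\cdot2^m/D^2$. A batch votes for $\varphi$ if its mean of $\xi$ exceeds the midpoint of $\expval{A}{\varphi}$ and $\expval{A}{\chi}$, and otherwise for $\chi$. The test follows the majority, breaking ties arbitrarily. By Eqs.~\eqref{eq:gap} and~\eqref{eq:robust}, $\mbe[\xi]$ exceeds the midpoint by at least $15D^2/64>D^2/5$. By Chebyshev's inequality, each vote is wrong with probability at most $1/8$. Hoeffding's inequality then bounds the failure probability by $\exp(-\lfloor N/\ell\rfloor/4)\le2\exp(-N/(4\ell))$.
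\end{proof}

We now come to the dimension reduction. Fixing the conditional states for one basis of $t$ qubits, up to a scalar each, leaves a subspace of dimension up to $2^t$. The point of the lemma is that random $X/Z$ bases leave a smaller one.

\begin{lemma}\label{lem:compress}
Let $1\le m\le n-1$, and set
\begin{equation*}
t=n-m,\qquad\kappa(t)=t-\frac{tm}{2(n+m)},\qquad K=\big\lceil2^{\kappa(t)}\big\rceil.
\end{equation*}
For every real unit vector $\varphi$ and every $\gamma>0$ there is a subspace $W\subseteq\mbr^d$ with $\dim W\le2K$ such that each real unit vector $\psi$ with $D_m(\psi,\varphi)\le\gamma$ is within Euclidean distance $12\gamma$ of $W$.
\end{lemma}

\begin{proof}
For $\sigma\ge0$ write $\sigma_y=L_y\sigma L_y^\dagger$, and define the average impurity of the conditional states by
\begin{equation*}
\mathcal I(\sigma)=\sum_y\big(\Tr\sigma_y-\|\sigma_y\|_\infty\big).
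\end{equation*}
This function is nonnegative, homogeneous and superadditive.

\textit{Step 1: if $\sigma$ is a rank-$K$ projector divided by $K$, then $\mathcal I(\sigma)\ge1/72$.} Let $q_y=\Tr\sigma_y$, and let $\bar S=\sum_yq_yS(\sigma_y/q_y)$ be the average entropy of the conditional states. Denote by $O^b$ the outcome of measuring $T$ in the bases $b$. It takes $2^t$ values, so
\begin{equation*}
\bar S=\mbe_{Q,b}\big[S(O^bQ)-S(O^b)\big]\ge\mbe_{Q,b}\,S(O^bQ)-t.
\end{equation*}
Pair each $b$ with the string obtained by exchanging $X$ and $Z$ everywhere. The two bases are mutually unbiased. Equations~\eqref{eq:eur} and~\eqref{eq:han}, together with $S(\sigma)=\log_2K\ge\kappa(t)$, yield
\begin{equation*}
\bar S\ge\frac12\big[S(\sigma)+\mbe_QS(Q)-t\big]\ge\frac12\Big[\Big(1+\frac mn\Big)\kappa(t)-t\Big]=\frac{tm}{4n}\ge\frac\mu8,
\qquad\text{where }\mu=\min(m,t)\ge1.
\end{equation*}
On the other hand $K\le2^t$, so each $\sigma_y$ has rank at most $\min(2^m,K)\le2^\mu$. A state of rank at most $2^\mu$ with largest eigenvalue $1-p$ has entropy at most $h_2(p)+p\mu$. Concavity of $h_2$ gives $\bar S\le h_2(\mathcal I(\sigma))+\mu\,\mathcal I(\sigma)$. Dividing by $\mu$, we obtain $h_2(\mathcal I(\sigma))+\mathcal I(\sigma)\ge1/8$. Since $h_2(p)+p<0.12$ for $p\le1/72$, the claim follows.

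\textit{Step 2: if a state $\sigma$ has eigenvalues $p_1\ge p_2\ge\cdots$, then $\sum_{i>K}p_i\le72\,\mathcal I(\sigma)$.} We may assume that $p_K>0$. Let $\sigma'\le\sigma$ be obtained by replacing each $p_i$ with $\min(p_i,p_K)$. Then $\Tr\sigma'\ge Kp_K$, so the eigenvalues of $K\sigma'/\Tr\sigma'$ lie in $[0,1]$ and sum to $K$. This operator is therefore a convex combination of rank-$K$ projectors. Step 1 and superadditivity give
\begin{equation*}
\mathcal I(\sigma)\ge\mathcal I(\sigma')\ge\frac{\Tr\sigma'}{72}\ge\frac1{72}\sum_{i>K}p_i.
\end{equation*}

\textit{Step 3: one subspace serves all $\psi$.} Let $\mathcal S$ be the convex hull of the projectors $\ketbra\psi$ onto real unit vectors with $D_m(\psi,\varphi)\le\gamma$. Let $P_y$ project onto a line containing $\varphi_y$. Then $\|(\id-P_y)\psi_y\|\le\min_\pm\|\psi_y\pm\varphi_y\|$. Hence every $\sigma\in\mathcal S$ satisfies
\begin{equation*}
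\mathcal I(\sigma)\le\sum_y\Tr[(\id-P_y)\sigma_y]\le\gamma^2.
\end{equation*}
Let $\mathcal E$ be the set of real symmetric operators with $0\le E\le\id$ and $\Tr E=K$. By Step 2,
\begin{equation*}
\max_{\sigma\in\mathcal S}\min_{E\in\mathcal E}\Tr[\sigma(\id-E)]\le72\gamma^2.
\end{equation*}
Both sets are compact and convex, and the objective is affine in each variable. The minimax theorem gives a single $E\in\mathcal E$ with $\Tr[\sigma(\id-E)]\le72\gamma^2$ for all $\sigma\in\mathcal S$. Let $W$ be spanned by the eigenvectors of $E$ with eigenvalue at least $1/2$. Then $\dim W\le2K$, and the projector onto $W^\perp$ is at most $2(\id-E)$. The squared distance from each admissible $\psi$ to $W$ is thus at most $144\gamma^2$.
\end{proof}

We can now assemble the estimator. Within each round we select a candidate by pairwise tests, following Le Cam and Birg\'e~\cite{lecam,birge}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
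\textit{The schedule.} Set $t_1=n-1$, and $t_{j+1}=\lfloor\kappa(t_j)\rfloor$ as long as $t_j\ge1$. The sequence decreases strictly and ends at some $t_J=0$. Put $m_j=n-t_j$. Whenever $t_{j+1}\ge1$, the definition of $\kappa$ gives
\begin{equation*}
\frac{m_{j+1}}{t_{j+1}}\ge\frac{n-\kappa(t_j)}{\kappa(t_j)}=\frac{3n+m_j}{2n+m_j}\cdot\frac{m_j}{t_j}\ge\frac43\cdot\frac{m_j}{t_j}.
\end{equation*}
These ratios lie between $1/n$ and $n$. Therefore $J-1\le1+\log_{4/3}(n^2)\le1+5\log_2n$. Define the accuracies
\begin{equation*}
\gamma_j=420^{\,j-J}\,\frac{\sqrt\varepsilon}{36},\qquad1\le j\le J.
\end{equation*}
Since $10\log_2420<88$, we have $\gamma_1^2=\Omega(\varepsilon/n^{88})$. Take $a=89$ and $c$ sufficiently small. By Eq.~\eqref{eq:bures}, the hypothesis then provides a real unit vector $\psi$ with $\beta(\rho,\psi)\le\gamma_1$.

\textit{The estimator.} Start with $W_1=\mbr^d$. Round $j=1,\ldots,J$ uses
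\begin{equation*}
N_j=\left\lceil\frac{2^{m_j+1}}{\gamma_j^2}\left(4\cdot2^{t_j}\ln\frac3{\gamma_j}+\ln\frac{2J}\delta\right)\right\rceil
\end{equation*}
fresh snapshots and proceeds as follows.
\begin{enumerate}
\item Choose a Euclidean $\gamma_j$-net $\mcn_j$ of the unit sphere of $W_j$, of size at most $(3/\gamma_j)^{\dim W_j}$.
\item For each pair in $\mcn_j$ at $D_{m_j}$-distance at least $32\gamma_j$, run the test of Lemma~\ref{lem:test} on these snapshots. Let $\varphi_j$ be any element that wins all of its tests.
\item If $j<J$, let $W_{j+1}$ be the subspace of Lemma~\ref{lem:compress} for $m=m_j$, center $\varphi_j$ and radius $35\gamma_j$.
\end{enumerate}
The output is $\varphi_J$. If some step cannot be carried out, the output is arbitrary. By construction, $\dim W_j\le4\cdot2^{t_j}$ in every round.

\textit{Correctness.} We show inductively that $\psi$ is within distance $\gamma_j$ of $W_j$. This is trivial for $j=1$. Assume it for $j$, and condition on the earlier rounds. The nearest unit vector of $W_j$ is within $\sqrt2\gamma_j$ of $\psi$. Hence some $\chi_j\in\mcn_j$ satisfies $\|\chi_j-\psi\|\le3\gamma_j$, and so $\beta(\rho,\chi_j)\le4\gamma_j$.

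Lemma~\ref{lem:test} applies to every test involving $\chi_j$. Since $32^2/1604>1/2$, the probability that $\chi_j$ loses any of them is at most
\begin{equation*}
2|\mcn_j|\exp\big(-N_j\gamma_j^2/2^{m_j+1}\big)\le\delta/J.
\end{equation*}
Suppose that it loses none. Then $\varphi_j$ exists, and it was not tested against $\chi_j$. This means that
\begin{equation*}
D_{m_j}(\varphi_j,\chi_j)<32\gamma_j,\qquad\text{and so}\qquad D_{m_j}(\varphi_j,\psi)\le35\gamma_j.
\end{equation*}
For $j<J$, Lemma~\ref{lem:compress} places $\psi$ within $12\cdot35\gamma_j=\gamma_{j+1}$ of $W_{j+1}$, which completes the induction. For $j=J$ we have $m_J=n$, so $\min_\pm\|\varphi_J\pm\chi_J\|<32\gamma_J$. Equation~\eqref{eq:bures} gives $\beta(\rho,\varphi_J)\le36\gamma_J=\sqrt\varepsilon$, and the infidelity is at most $\varepsilon$. The total failure probability is at most $\delta$.

\textit{Sample complexity.} In every round $2^{m_j}2^{t_j}=2^n$, and the $\gamma_j$ grow geometrically. Therefore
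\begin{equation*}
\sum_jN_j=\mco\Big(\frac{2^n}{\gamma_1^2}\log\frac{J}{\gamma_1\delta}\Big)=\mco\Big(n^{89}\,\frac{2^n}\varepsilon\log\frac1{\varepsilon\delta}\Big).\qedhere
\end{equation*}
\end{proof}

The lower bound follows from a standard packing argument, which we include because the states must be real.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By a volume argument, there are $M=2^{\Omega(d)}$ real unit vectors $v_i\perp\ket{0^n}$ at pairwise distance at least $1/2$. Let $p=100\varepsilon\le1/2$ and $\psi_i=\sqrt{1-p}\ket{0^n}+\sqrt p\,v_i$. For $i\ne j$ we have $0\le\braket{\psi_i}{\psi_j}\le1-p/8$. The trace distance between these states is thus at least $\sqrt{p/8}>2\sqrt\varepsilon$. A successful learner therefore yields a measurement $\{E_i\}$ that identifies $i$ from $\psi_i^{\otimes N}$ with probability at least $2/3$.

Let $r=\lceil100Np\rceil$. Let $P$ project onto the permutation-symmetric vectors in which at most $r$ of the $N$ copies are orthogonal to $\ket{0^n}$. Then $\Tr P\le\binom{d-1+r}{r}$, and Markov's inequality gives $\|(\id-P)\psi_i^{\otimes N}\|^2\le1/100$. Hence
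\begin{equation*}
\frac23\le\frac1M\sum_i\big\|E_i^{1/2}\psi_i^{\otimes N}\big\|^2\le\frac2M\sum_i\Tr[PE_i]+\frac2{100}=\frac{2\Tr P}{M}+\frac1{50}.
\end{equation*}
Thus $\binom{d-1+r}{r}=2^{\Omega(d)}$. This forces $r=\Omega(d)$, and so $N=\Omega(d/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Apply Theorem~\ref{thm:main} with infidelity $\varepsilon^2/4$. The estimated and true states then differ by at most $\varepsilon$ in trace norm, which proves the upper bound.

For the lower bound, consider $\cos\alpha\ket{0^n}\pm\sin\alpha\ket{1^n}$ with $\sin2\alpha=2\varepsilon$. These states have $\expval{X^{\otimes n}}=\pm2\varepsilon$, so an accurate prediction distinguishes them. Their outcome distributions coincide unless every qubit is measured in $X$. In that case the outcomes are uniform given their product, whose mean is $\pm2\varepsilon$. The relative entropy per snapshot is $\mco(2^{-n}\varepsilon^2)$, and Pinsker's inequality gives the claim.
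\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
We use induction on $n$, with $H_\varphi=0$ for $n=0$. Write $\varphi=\cos\theta\ket0\ket u+\sin\theta\ket1\ket v$ with real unit vectors $u,v$. Let $R$ exchange $u$ and $v$, as in Lemma~\ref{lem:refl}. The operator
\begin{equation*}
\Gamma=\cos2\theta\;Z\otimes\id+\sin2\theta\;X\otimes R\in\mcv_n
\end{equation*}
squares to the identity, because $Z\otimes\id$ and $X\otimes R$ are anticommuting reflections. It fixes $\varphi$ and negates $\varphi^\perp=\sin\theta\ket0\ket u-\cos\theta\ket1\ket v$. The projector $\Lambda=(\id-\Gamma)/2$ therefore satisfies $\ketbra*{\varphi^\perp}\le\Lambda\le\id-\ketbra\varphi$. Set
\begin{equation*}
H_\varphi=\Lambda+\ketbra0\otimes H_u+\ketbra1\otimes H_v\in\mcv_n.
\end{equation*}
Let $P=\ketbra\varphi+\ketbra*{\varphi^\perp}$, the projector onto the span of $\ket0\ket u$ and $\ket1\ket v$. By induction, the sum of the last two terms lies between $\id-P$ and $(n-1)(\id-P)$. Adding the bounds on $\Lambda$ proves Eq.~\eqref{eq:cert}.

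By Proposition~\ref{prop:var}, the estimator of $H_\varphi$ has variance at most $n^22^n$. With the stated number of snapshots, median of means estimates $\Tr[\rho H_\varphi]$ to within $\varepsilon/4$. By Eq.~\eqref{eq:cert}, this expectation is at most $\varepsilon/2$ in one case and exceeds $\varepsilon$ in the other.
\end{proof}

\section{On complex pure states}

\begin{proof}[Proof of Proposition~\ref{prop:complex}]
(i) Conjugating a tensor factor leaves the modulus of every amplitude in a real product basis unchanged. For the converse, associate with $\psi$ the multilinear form $f(z_1,\ldots,z_n)=(z_1\otimes\cdots\otimes z_n)^{\mathsf T}\psi$ in variables $z_j\in\mathbb C^2$. Let $\bar f$ be the form with conjugated coefficients. For real $z_j$, the value of $f\bar f$ is the expectation in $\psi$ of an element of $\mcv_n$. The snapshot distribution therefore determines the polynomial $f\bar f$.

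Since $f$ is homogeneous of degree one in each $z_j$, its irreducible factors $f_1,\ldots,f_s$ are multilinear forms on disjoint sets of qubits. They correspond to the tensor factors of $\psi$. Suppose that another state has form $g$ with $g\bar g=f\bar f$. By unique factorization, every irreducible factor of $g$ is proportional to some $f_i$ or $\bar f_i$. As $g$ has degree one in each $z_j$, it contains exactly one member of each pair. Normalization fixes the remaining constant up to a phase.

(ii) Label the computational basis by $z\in\{\pm1\}^n$, and consider the real unit vector
\begin{equation*}
\psi_0(z)=2^{-n/2}\prod_{j=1}^{n-1}\sqrt{1+\tau z_jz_{j+1}}.
\end{equation*}
It has $\expval{Z_j}=0$ and $\expval{Z_jZ_{j+1}}=\tau$. Let $U={\rm diag}(1,i)$, and set $\psi=U_1U_n\psi_0$ and $\varphi=U_1U_n^\dagger\psi_0$. The diagonal gates preserve these correlations. Since $\varphi=Z_n\psi$ and $\varphi^*=Z_1\psi$, both vectors are orthogonal to $\psi$.

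Measure qubits $2,\ldots,n-1$ of $\psi_0$, obtaining real vectors $w_2,\ldots,w_{n-1}$. The unnormalized state $\chi$ of the two end qubits, viewed as a $2\times2$ matrix, is
\begin{equation*}
\chi=2^{-n/2}\,V\,{\rm diag}(w_2)\,V\cdots{\rm diag}(w_{n-1})\,V,\qquad
V=\begin{pmatrix}\sqrt{1+\tau}&\sqrt{1-\tau}\\\sqrt{1-\tau}&\sqrt{1+\tau}\end{pmatrix}.
\end{equation*}
Measuring $X$ after $U$ amounts to measuring $-Y$ on $\chi$, and measuring $X$ after $U^\dagger$ amounts to measuring $Y$. Because $\chi$ is real, Pauli strings with exactly one $Y$ have zero expectation. The statistics of $\psi$ and $\varphi$ can thus differ only when both ends are measured in $X$. In that case the outcome probabilities are
\begin{equation*}
\frac14\Big(\braket{\chi}\pm x_1x_n\expval{Y\otimes Y}{\chi}\Big),\qquad\text{with}\qquad\expval{Y\otimes Y}{\chi}=-2\det\chi.
\end{equation*}
Now $\det V=2\tau$, while $|\det{\rm diag}(w_j)|$ equals $0$ for a $Z$ measurement and $1/2$ for an $X$ measurement. Only the all-$X$ basis contributes, and it is chosen with probability $2^{-n}$. Summing $2|\det\chi|$ over its $2^{n-2}$ middle outcomes gives the total variation distance
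\begin{equation*}
2^{-n}\cdot2^{n-2}\cdot2\cdot2^{-n}(2\tau)^{n-1}2^{-(n-2)}=2^{-n}\tau^{n-1}.\qedhere
\end{equation*}
\end{proof}

\end{document}
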